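# Malign Overfitting in Deep Networks: A Sharp Margin Threshold for Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalties meant to make a classifier fair or robust tend to lose their effect once a neural network fits its training set. Wald, Yona, Shalit and Carmon proved that this failure is unavoidable for linear classifiers in a Gaussian model with two environments, and left the nonlinear case open.

We answer their question for ReLU networks of arbitrary depth and width. When the spurious correlation is nonnegative in both environments and stronger in the larger one, there is a phase transition at $1/\sqrt2$ times the maximum normalized margin. Above this value, every learning rule has robust error essentially at least $1/2$, although invariant networks of nearly maximal margin exist. Below it, an efficient rule learns an invariant interpolating network with three hidden units. We also find the exact threshold when the correlation changes sign between environments. For weight-decay training, a second theorem removes the margin condition: zero training error alone rules out invariance, whatever penalty is placed on the network's outputs.

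## 1 Introduction

A classifier trained at one hospital should keep working at another, and a credit score should mean the same thing in different demographic groups. Such requirements are often phrased as *invariance* across environments and imposed through a training penalty or constraint [1, 2, 3]. With overparameterized neural networks, these methods frequently do no better than ordinary training [4, 5].

Wald et al. [6] showed that the cause can be interpolation itself. In their model, every learning rule that returns a linear classifier with a prescribed positive margin relies on a spurious feature. Invariant interpolators exist, but the sample does not reveal them. The experiments that motivated this theorem concern deep networks, and its authors expected that it would extend to nonlinear classifiers.

Such an extension has to deal with a new possibility. A network can dedicate some units to its training points and keep those units silent on fresh inputs. The rest of the network is then free to be invariant. An impossibility theorem must account for every way of doing this, at every depth and width.

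In this paper we compute exactly what silent memorization costs. In the basic case it costs a factor $\sqrt2$ in weight norm, and additional depth or width does not lower the cost. A learning rule whose margin exceeds $1/\sqrt2$ of the maximum therefore cannot be invariant, while at any smaller margin three hidden units suffice. The main tool is a deterministic inequality that bounds the input gradient of an arbitrary ReLU network in terms of its training outputs. It implies that standard invariance penalties, applied to any layer and minimized together with weight decay, select networks on the wrong side of the threshold.

**Paper organization.** Section 2 states the main theorem. Section 3 presents its negative part and the consequences for invariance penalties, and Section 4 presents the matching algorithm. Section 5 treats weight decay with no margin assumption, and Section 6 discusses related work and limitations. Complete proofs are in the appendices.

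## 2 Statement of Main Result

### 2.1 Preliminaries

**Data model.** We use the model of [6], with noise variance $1/d$ as in their proofs.

**Definition 1 (Two-environment problem).** Let $\mu_c\perp\mu_s$ be a uniformly random pair of vectors in $\mathbb R^d$ with norms $r_c,r_s>0$. For $\theta\in[-1,1]$, the environment $\mathbb P_\theta$ draws
$$y\sim\mathrm{Unif}\{\pm1\},\qquad x=y(\mu_c+\theta\mu_s)+n,\qquad n\sim\mathcal N(0,I/d).$$
For $e=1,2$, the sample $S_e$ consists of $N_e$ independent draws from $\mathbb P_{\theta_e}$. The pooled sample is $\{(x_i,y_i)\}_{i=1}^N$, and $e(i)$ is the environment of example $i$. A *learning rule* is a measurable function of $(S_1,S_2)$ and an independent random seed. It may know all the scalar parameters of the problem.

**Robust performance metric.** Let $\mathrm{err}_\theta(f)=\mathbb P_\theta(yf(x)\le0)$. The *robust error* of $f$ is $\sup_{\theta\in[-1,1]}\mathrm{err}_\theta(f)$. We say that $f$ *interpolates* if $y_if(x_i)>0$ for all $i$.

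**Normalized margin.** We allow any feedforward architecture, including skip connections. Write $[t]_+=\max\{t,0\}$.

**Definition 2 (Network, norm and margin).** A *ReLU network* computes, for $k=1,\dots,K$,
$$g_k(x)=\langle u_k,x\rangle+b_k+\sum_{l<k}A_{kl}h_l(x),\qquad h_k(x)=[g_k(x)]_+,$$
and outputs $f=g_K$. Set $c_K=1$ and $c_l=\sum_{k>l}|A_{kl}|c_k$. Its *path norm* and *normalized margin* are
$$\|f\|=\sum_kc_k\|u_k\|,\qquad \gamma(f)=\min_i\frac{y_if(x_i)}{\|f\|}.$$

This is a standard path norm [7, 8], with the Euclidean norm on input weights. For a linear classifier, $\gamma(f)$ is the margin used in [6]. For a *layered* network with weight matrices $W_1,\dots,W_L$ and arbitrary biases, Cauchy–Schwarz gives
$$\|f\|\le\prod_{l=1}^L\|W_l\|_F.\tag{1}$$

### 2.2 Main Result

Let $p_e=N_e/N$. Denote the mean and standard deviation of the spurious coefficient over the training set by
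$$\bar\theta=p_1\theta_1+p_2\theta_2,\qquad \tau=\sqrt{p_1p_2}\,|\theta_1-\theta_2|,$$
and define
$$\kappa^\star=\begin{cases}1/\sqrt2&\text{if }\tau\le\bar\theta,\\[2pt] \sqrt{\bar\theta^2+\tau^2}\,/\,(\bar\theta+\tau)&\text{if }\tau>\bar\theta.\end{cases}$$

**Assumption 1.** Fix $\eta\in(0,1/10]$ and $\epsilon\in(0,1/2)$. Let $\rho=c\eta^2$, where $c>0$ is a sufficiently small universal constant. We assume $\theta_1=1$, $-1\le\theta_2\le1-\eta$, and
$$N_1\ge N_2\ge\rho^{-3},\qquad r_s^2\le\frac{\rho^2}{N},\qquad r_c^2\le\rho r_s^2,\qquad d\ge\frac{\log(4/\epsilon)}{\rho^2N_2r_c^4}.$$

These are the scalings of [6]: both signals are weak, the spurious one is the stronger, and the dimension is large. If $\theta_2\ge0$, then $\bar\theta\ge p_1\ge\sqrt{p_1p_2}\ge\tau$, so $\kappa^\star=1/\sqrt2$.

**Theorem 1.** *Under Assumption 1, each of the following holds with probability at least $0.99$.*

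1. ***Invariance is compatible with nearly maximal margin.*** *No ReLU network has normalized margin above $(1+\eta)/\sqrt N$. Some linear classifier has normalized margin at least $(1-\eta)/\sqrt N$ and robust error at most $\epsilon$.*

2. ***Below the threshold, invariant interpolation is learnable.*** *Algorithm 1 returns a network with three hidden units, normalized margin at least $(\kappa^\star-\eta)/\sqrt N$, and robust error at most $\epsilon$.*

3. ***Above the threshold, no learning rule is invariant.*** *Fix any learning rule that outputs a ReLU network $f$, of any size. If $\gamma(f)\ge(\kappa^\star+\eta)/\sqrt N$, then*
$$\mathrm{err}_\theta(f)+\mathrm{err}_{\theta'}(f)\ge1-\epsilon\quad\text{for all }\theta,\theta'\in[-1,1]\text{ with }\theta+\theta'\le-\eta.\tag{2}$$

*The same statements hold within any fixed layered architecture with $L\ge2$ and at least three first-layer units, with the margin normalized by $\prod_l\|W_l\|_F$.*

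Taking $\theta=\theta'=-1$ in (2) gives robust error at least $(1-\epsilon)/2$. Taking $\theta=-1$ and $\theta'=\theta_2$ shows more: a network that is accurate on the second training environment is wrong on almost all of the reversed environment. By part 1, the obstruction is a lack of information, since suitable networks exist.

The linear theorem of [6] concerns margins up to $1/(4\sqrt N)$, all of which lie below the threshold. Its hypotheses can be met together with Assumption 1, and on those instances three ReLU units escape it. Part 3 shows that the impossibility returns at a larger margin, and that it then covers all depths and widths.

Parts 3, 2 and 1 follow from Propositions 1, 2 and 3 respectively. We begin with the negative result, which is the main contribution.

## 3 Large-Margin Learning Rules Cannot Be Invariant

For $z\in\mathbb R^2$ indexed by the environments, let $\|z\|_*^2=p_1z_1^2+p_2z_2^2$. Call a pair $\alpha\in\mathbb R_{\ge0}^2$, $\varphi\in\mathbb R^2$ a *$\kappa$-certificate* if
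$$p_1\alpha_1\ge p_2\alpha_2,\quad \alpha_1\le2\varphi_1,\quad \|\alpha\|_*\le\sqrt2\,\kappa,\quad\|\varphi\|_*\le\kappa,\quad\|\alpha-\varphi\|_*\le\kappa.\tag{3}$$
Throughout, $\nabla f(x)$ is the gradient computed by backpropagation with the convention $\nabla h_k=\mathbf 1\{g_k>0\}\nabla g_k$.

**Lemma 1 (Margin–gradient inequality).** *Let $(\alpha,\varphi)$ be a $\kappa$-certificate. For every ReLU network $f$, every point $x_0$, and any four points $x_{e,y}$ indexed by $e\in\{1,2\}$ and $y\in\{\pm1\}$,*
$$\sum_{e,y}\frac{p_e}2\,y\Big(\alpha_ef(x_{e,y})-\varphi_e\langle\nabla f(x_0),x_{e,y}\rangle\Big)\le\kappa\sum_kc_k\Big(\sum_{e,y}\frac{p_e}2\langle u_k,x_{e,y}-x_0\rangle^2\Big)^{1/2}.$$

To choose the certificate, let
$$\boldsymbol\theta=(1,\theta_2),\qquad\boldsymbol\theta^\perp=\big(-\theta_2\sqrt{p_2/p_1},\ \sqrt{p_1/p_2}\big).$$
We take $\varphi=\beta\boldsymbol\theta$, where
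$$(\alpha,\beta)=\Big((1,1),\ \frac1{2\bar\theta}\Big)\ \text{ if }\tau\le\bar\theta,\qquad(\alpha,\beta)=\Big(\frac{\boldsymbol\theta+\boldsymbol\theta^\perp}{\bar\theta+\tau},\ \frac1{\bar\theta+\tau}\Big)\ \text{ otherwise}.\tag{4}$$
Let $N_{e,y}$ count the examples in $S_e$ with label $y$, and put $\pi_i=p_{e(i)}/(2N_{e(i),y_i})$. The weights $\pi_i\alpha_{e(i)}$ are nonnegative and sum to one (Appendix B.2). The next result therefore needs only a large *average* margin.

**Proposition 1.** *Under Assumption 1, fix a learning rule with output $f$. With probability at least $0.99$, if $\|f\|>0$ and*
$$\sum_i\pi_i\alpha_{e(i)}\,y_if(x_i)\ge\frac{\kappa^\star+\eta}{\sqrt N}\|f\|,\tag{5}$$
*then (2) holds.*

*Proof sketch.* Fix a test point $x_0$ and record how each unit changes between $x_0$ and the training points. A unit that is off at $x_0$ can only increase. A nonnegative vector has correlation at most $1/\sqrt2$ with a balanced vector of labels, and this is the source of the constant.

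A unit that is on at $x_0$ passes its gradient forward, but clips its changes on the training points. We construct a seminorm that measures the discrepancy between margin and gradient and does not grow under clipping. Induction over the units then proves Lemma 1 with no loss in depth.

Under (5), the lemma forces $f$ to increase along the empirical spurious direction at every typical test point. Rotational symmetry transfers this to $\mu_s$. The network is thus strictly monotone in the spurious feature, and coupling the two classes gives (2). Appendix B has the full proof. ∎

**Implication for invariance-inducing algorithms.** Fix a layered architecture with $L\ge2$ and consider
$$J(f)=\frac1N\sum_i\ell(y_if(x_i))+\mathrm{Pen}(f)+\lambda\sum_l\|W_l\|_F^2,$$
where $\ell$ is convex and $\lambda>0$. Suppose that $\mathrm{Pen}\ge0$, and that it vanishes whenever all training margins are equal and every unit is constant on each training class. Examples include VREx [2], the excess of the GroupDRO objective [9] over the average loss, and class-conditional distribution matching on any layers. The penalty may have any strength.

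**Corollary 1.** *Under Assumption 1 with $\theta_2\ge0$, fix a learning rule for this architecture. With probability at least $0.99$, if its output interpolates and satisfies $J(f)\le\inf J+\frac\lambda{10}\|f\|^{2/L}$, then (2) holds.*

## 4 A Provably Invariant Interpolating Network

The algorithm has two stages. The first learns an invariant linear score by a variant of the two-stage method of [6]. The second adds one unit per class to supply whatever training margin is missing. A small negative bias keeps these two units off on fresh data.

> **Algorithm 1: Invariant interpolation with three hidden units**
>
> **Input:** samples $S_1,S_2$ and an offset $b>0$.
>
> **Stage 1.** Let $w_e$ be the mean of $yx$ over $S_e$. Let $w_e'$ and $w_e''$ be the means over its first and second halves. Set
> $$\hat\theta=\frac{\langle w_2',w_1''-w_2''\rangle}{\langle w_1',w_1''-w_2''\rangle},\qquad w=w_2-\hat\theta w_1.$$
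>
> **Stage 2.** For $\zeta>0$, let $u_+$ and $u_-$ be the least-norm solutions of
> $$\langle u_\pm,x_i\rangle=\mathbf 1\{y_i=\pm1\}\big(b+[1-\zeta y_i\langle w,x_i\rangle]_+\big),\qquad i\le N,$$
> and define
> $$f_\zeta(x)=[\zeta\langle w,x\rangle+1]_+-1+[\langle u_+,x\rangle-b]_+-[\langle u_-,x\rangle-b]_+.$$
>
> **Output:** the $f_\zeta$ minimizing $\|f_\zeta\|=\zeta\|w\|+\|u_+\|+\|u_-\|$ over $\zeta\ge b\sqrt N/\|w\|$.

The algorithm uses only linear algebra and a one-dimensional search. It does not need to know $\theta_2$, $r_c$ or $r_s$.

**Proposition 2.** *Under Assumption 1, take $b=5\rho$. With probability at least $0.99$, the output $f$ has $y_if(x_i)\ge1$ for all $i$, norm $\|f\|\le\sqrt N/(\kappa^\star-\eta)$, and robust error at most $\epsilon$.*

*Proof sketch.* The training inputs are nearly orthonormal. One linear unit fits all labels with norm about $\sqrt N$, whereas two silent units need about $\sqrt{N/2}$ each. This gives the ratio $1/\sqrt2$. When $\tau>\bar\theta$, it is cheaper to let the invariant score supply part of the margin, and the best division gives $\kappa^\star$. See Appendix D. ∎

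## 5 Weight Decay Removes the Margin Condition

Algorithm 1 spends more norm than its training outputs require, which weight decay does not permit. Consider a layered network with unpenalized biases and the objective
$$\Phi\big(f(x_1),\dots,f(x_N)\big)+\lambda\sum_l\|W_l\|_F^2,\qquad\lambda>0.\tag{6}$$
Here $\Phi$ is any locally Lipschitz function, and it may depend arbitrarily on the data and the environment labels. This covers IRMv1 [1] with a smooth loss, reweighting, and group-dependent margins.

**Theorem 2.** *Suppose that Assumption 1 holds, that $\theta_2\ge\eta$, and that $d\ge\rho^{-2}\max\{N^2,r_s^{-2}\}\log(N/\epsilon)$. With probability at least $0.99$, simultaneously for all $\Phi$, $\lambda$ and widths, (2) holds for every interpolating network that is either*

* *a Clarke stationary point of (6) with $L=2$, or*
* *a global minimizer of (6) with any $L\ge2$.*

The proof, in Appendix F, shows that each such network agrees exactly with the least-norm affine interpolant of its own training outputs on almost all of every environment.

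## 6 Discussion and Additional Related Work

The closest work is [6]. We take from it the model, the question, and the symmetry argument of Lemma 3. Other negative results concern particular procedures: margin maximization [10, 11], reweighting [12], invariant risk minimization [13, 14], and SGD on a two-layer XOR model [15]. To our knowledge, Theorem 1 is the first impossibility result of this kind that covers all learning rules for networks of unrestricted size.

Ranade and Sahai [16] show that accurate linear regression can require large training error, and that nonlinear aggregation avoids this. Fitting the sample with a component that is negligible on test points is also the idea behind the spiky interpolants of [17]. Algorithm 1 follows the same principle. What is new is that its cost in norm is optimal among all ReLU networks.

Glasgow et al. [18] prove, for linear models and two-layer networks, that nearly maximal margin can ensure generalization while half of that margin need not. Theorem 1 locates an analogous transition exactly, for invariance and at every depth. Approximate margin maximization in shallow leaky ReLU networks is studied in [19]. Our induction over units resembles the peeling arguments of [7, 20], although it needs a new seminorm to obtain a sharp constant.

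Theorem 2 is related to the linear decision boundaries of leaky ReLU networks on nearly orthogonal data [21], and to descriptions of minimum-norm networks on whitened or simplex data [22, 23]. Its proof uses the classical correspondence between acute simplices and graph Laplacians [24].

Several questions remain open. We have not determined the threshold when $N_1<N_2$ or when $Nr_s^2$ is large. Layered networks without biases cannot substantially exceed margin $1/\sqrt{2N}$, so they need a separate analysis. We also do not prove that gradient descent on a deep network reaches the minimizers in Corollary 1 or Theorem 2.

## References

[1] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.

[2] D. Krueger et al. Out-of-distribution generalization via risk extrapolation. ICML 2021.

[3] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS 2016.

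[4] I. Gulrajani, D. Lopez-Paz. In search of lost domain generalization. ICLR 2021.

[5] A. K. Veldanda et al. Fairness via in-processing in the over-parameterized regime: a cautionary tale. 2022.

[6] Y. Wald, G. Yona, U. Shalit, Y. Carmon. Malign overfitting: interpolation can provably preclude invariance. arXiv:2211.15724.

[7] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT 2015.

[8] A. Gonon, N. Brisebarre, E. Riccietti, R. Gribonval. A path-norm toolkit for modern networks. ICLR 2024.

[9] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR 2020.

[10] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML 2020.

[11] V. Nagarajan, A. Andreassen, B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. arXiv:2010.15775.

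[12] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR 2023.

[13] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. arXiv:2010.05761.

[14] Y. Lin, H. Dong, H. Wang, T. Zhang. Bayesian invariant risk minimization. CVPR 2022.

[15] T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.

[16] G. Ranade, A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032.

[17] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS 2023.

[18] M. Glasgow, C. Wei, M. Wootters, T. Ma. Max-margin works while large margin fails. arXiv:2206.07892.

[19] K. Karhadkar, E. George, M. Murray, G. Montúfar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.

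[20] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT 2018.

[21] S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. arXiv:2210.07082.

[22] T. Ergen, M. Pilanci. Revealing the structure of deep neural networks via convex duality. arXiv:2002.09773.

[23] C. Zeno, G. Ongie, Y. Blumenfeld, N. Weinberger, D. Soudry. How do minimum-norm shallow denoisers look in function space? NeurIPS 2023.

[24] M. Fiedler. *Matrices and Graphs in Geometry.* Cambridge University Press, 2011.

[25] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. 2012.

[26] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

## Appendix A: Setting and Helper Lemmas

### A.1 Notation

The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants that do not depend on $c$. A vector is $O(t)$ if its Euclidean norm is $O(t)$. Let $X$ and $\Xi$ be the $N\times d$ matrices whose rows are the $x_i$ and their noise vectors $n_i$. With $\Lambda=\log(4/\epsilon)$, Assumption 1 implies
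$$d\ge\Lambda N\rho^{-8},\qquad dr_s^2\ge dr_c^2\ge\Lambda\rho^{-5},\qquad(dN_2)^{-1/2}\le\rho r_c^2/\sqrt\Lambda.\tag{7}$$
We use Gaussian concentration in the following form: a $1$-Lipschitz function of $n\sim\mathcal N(0,I/d)$ exceeds its mean by $t$ with probability at most $e^{-dt^2/2}$.

### A.2 Elementary facts about networks

For any numbers $a_k$, unrolling the recursion shows that
$$\nu_k=a_k+\sum_{l<k}|A_{kl}|\nu_l\ \text{ for all }k\quad\Longrightarrow\quad\nu_K=\sum_kc_ka_k.\tag{8}$$
Define the seminorm $|z|_f=\sum_kc_k|\langle u_k,z\rangle|$, which satisfies $|z|_f\le\|f\|\|z\|$. Induction over the units and (8) give
$$|f(x)-f(x')|\le|x-x'|_f,\qquad|\langle\nabla f(x),z\rangle|\le|z|_f\quad\text{for all }x,x',z.\tag{9}$$

Any line splits into finitely many intervals, on the interior of which each $g_k$ is affine and is either positive, negative or identically zero. Hence $\langle\nabla f(x+tz),z\rangle$ is the derivative of $t\mapsto f(x+tz)$ for all but finitely many $t$.

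### A.3 The sample

**Lemma 2.** *With probability at least $0.999$:*

* *$N_{e,y}=(1+O(\rho))N_e/2$ for all $e,y$, and so $\pi_i=(1+O(\rho))/N$;*
* *all $N$ singular values of $X$ are $1+O(\rho)$;*
* *$\|\Xi\mu\|\le2\|\mu\|\sqrt{N/d}$ for $\mu\in\{\mu_c,\mu_s\}$.*

*Proof.* The first claim follows from Chebyshev's inequality and $N_e\ge\rho^{-3}$. The singular values of $\Xi$ lie within $2\sqrt{N/d}$ of $1$ with probability at least $1-2e^{-N/2}$ [25, Cor. 5.35]. Also $\|X-\Xi\|_{\rm op}\le\sqrt N(r_c+r_s)\le2\rho$, which gives the second claim. The third is Gaussian concentration for $\Xi\mu\sim\mathcal N(0,\|\mu\|^2I_N/d)$. ∎

On this event, every vector $u$ satisfies
$$\Big(\sum_i\pi_i\langle u,x_i\rangle^2\Big)^{1/2}\le\frac{1+O(\rho)}{\sqrt N}\|u\|.\tag{10}$$

**Lemma 3.** *Let $v=\sum_i\pi_i\theta_{e(i)}y_ix_i$, and fix a learning rule with output $f$. With probability at least $0.99$, the event of Lemma 2 holds and*
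$$|\mu_s-Nr_s^2v|_f+|\mu_c|_f=O(\rho r_s^2\sqrt N)\,\|f\|.$$

*Proof.* Let $P=X^\top(XX^\top)^{-1}X$ be the projection onto the span of the data. By Lemma 2, (7) and $r_c^2\le\rho r_s^2$,
$$X\mu_s=r_s^2(y_i\theta_{e(i)})_{i\le N}+O(\rho r_s^2\sqrt N),\qquad X\mu_c=O(\rho r_s^2\sqrt N).$$
Since $\|(XX^\top)^{-1}-I\|_{\rm op}=O(\rho)$ and $N\pi_i=1+O(\rho)$, both $P\mu_s-Nr_s^2v$ and $P\mu_c$ are $O(\rho r_s^2\sqrt N)$.

For the remaining components we argue as in [6, Lemma 3]. The joint law of $(\mu_c,\mu_s,X)$ given the labels is rotation invariant. Given the sample and the seed, the law of $(I-P)\mu$ is therefore invariant under rotations of the $(d-N)$-dimensional complement of the data, for $\mu\in\{\mu_c,\mu_s\}$. The network is fixed under this conditioning, so
$$\mathbb E\big[\,|(I-P)\mu|_f\ \big|\ S_1,S_2,\text{seed}\big]\le\sum_kc_k\frac{\|u_k\|r_s}{\sqrt{d-N}}=O(\rho r_s^2)\|f\|.$$
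Markov's inequality and the triangle inequality finish the proof. ∎

## Appendix B: Proof of the Negative Result

### B.1 Proof of Lemma 1

Equip $\mathbb R^4$ with the inner product $\langle\delta,\delta'\rangle_\circ=\sum_{e,y}\frac{p_e}2\delta_{e,y}\delta'_{e,y}$ and its norm $\|\cdot\|_\circ$. Write $y\alpha$ for the vector with entries $y\alpha_e$, and similarly $y\varphi$. Define
$$\psi(a,a')=\max\{0,\ p_1\alpha_1a,\ p_1\alpha_1a-p_2\alpha_2a'\},$$
$$\Psi(\delta)=\tfrac12\psi(\delta_{1,+},\delta_{2,-})+\tfrac12\psi(-\delta_{1,-},-\delta_{2,+}).$$
The function $\Psi$ is convex and positively homogeneous. It has four further properties.

**(a) $\Psi(\delta)\ge\langle y\alpha,\delta\rangle_\circ$.** Choose the third term in both maxima.

**(b) $\Psi(\delta)-\langle y\varphi,\delta\rangle_\circ\le\kappa\|\delta\|_\circ$.** The left side is the maximum of $\langle m,\delta\rangle_\circ$ over vectors with entries $m_{e,y}=y(D_{e,y}\alpha_e-\varphi_e)$. Here each of the pairs $(D_{1,+},D_{2,-})$ and $(D_{1,-},D_{2,+})$ ranges over $\{(0,0),(1,0),(1,1)\}$. So $\|m\|_\circ^2$ is an average of two numbers from the list
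$$\|\varphi\|_*^2,\qquad p_1(\alpha_1-\varphi_1)^2+p_2\varphi_2^2,\qquad\|\alpha-\varphi\|_*^2.$$
The second is at most the first because $0\le\alpha_1\le2\varphi_1$. By (3), all three are at most $\kappa^2$.

**(c) If $\delta\ge0$ or $\delta\le0$ entrywise, then $\Psi(\delta)\le\kappa\|\delta\|_\circ$.** For $\delta\ge0$, Cauchy–Schwarz gives
$$\Psi(\delta)\le\tfrac12(p_1\alpha_1\delta_{1,+}+p_2\alpha_2\delta_{2,+})\le\frac{\|\alpha\|_*}{\sqrt2}\|\delta\|_\circ\le\kappa\|\delta\|_\circ.$$
For $\delta\le0$ the same argument applies with $|\delta_{1,-}|$ and $|\delta_{2,-}|$.

**(d) Clipping does not increase $\Psi$.** Let $t\ge0$, and let $\chi(z)$ be either $\max\{z,-t\}$ or $\min\{z,t\}$. We claim that $\Psi(\chi(\delta))\le\Psi(\delta)$, where $\chi$ acts entrywise. The map $z\mapsto-\chi(-z)$ is a clipping of the other kind, so it suffices to prove $\psi(\chi(a),\chi(a'))\le\psi(a,a')$ for both kinds.

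The second term of $\psi$ is handled by $\chi(a)\le[a]_+$. For the third term, $T=p_1\alpha_1\chi(a)-p_2\alpha_2\chi(a')$, there are four cases:

* For $\chi=\max\{\cdot,-t\}$ and $a\ge-t$, we have $T\le p_1\alpha_1a-p_2\alpha_2a'$.
* For $\chi=\max\{\cdot,-t\}$ and $a<-t$, we have $T\le-t(p_1\alpha_1-p_2\alpha_2)\le0$.
* For $\chi=\min\{\cdot,t\}$ and $a'\le t$, we have $T\le p_1\alpha_1a-p_2\alpha_2a'$.
* For $\chi=\min\{\cdot,t\}$ and $a'>t$, we have $T\le p_1\alpha_1a$.

This proves (d).

For a function $g$ computed inside the network, define
$$\delta(g)_{e,y}=g(x_{e,y})-g(x_0),\qquad s(g)=\sum_{e,y}\frac{p_e}2y\varphi_e\langle\nabla g(x_0),x_{e,y}-x_0\rangle,$$
$$\Pi(g)=\max\{\Psi(\delta(g))-s(g),\ \Psi(-\delta(g))+s(g)\}.$$
As a function of $(\delta,s)$, $\Pi$ is convex, positively homogeneous and even. It is therefore a seminorm.

Let $a_k=\|\delta(\langle u_k,\cdot\rangle)\|_\circ$, and define $\nu_k$ by the recursion in (8). We show by induction on $k$ that
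$$\|\delta(g)\|_\circ\le\nu_k\quad\text{and}\quad\Pi(g)\le\kappa\nu_k\qquad\text{for }g\in\{g_k,h_k\}.\tag{11}$$

The affine function $\langle u_k,\cdot\rangle+b_k$ has $s=\langle y\varphi,\delta\rangle_\circ$. Applying (b) to $\pm\delta$ shows that it has $\Pi\le\kappa a_k$. The triangle inequality and the inductive hypothesis now give (11) for $g_k$.

Since the ReLU is $1$-Lipschitz, $\|\delta(h_k)\|_\circ\le\nu_k$. To bound $\Pi(h_k)$, consider two cases.

* If $g_k(x_0)\le0$, then $\delta(h_k)\ge0$ and $s(h_k)=0$. Property (c) gives $\Pi(h_k)\le\kappa\nu_k$.
* If $g_k(x_0)=t>0$, then $s(h_k)=s(g_k)$, while $\delta(h_k)=\max\{\delta(g_k),-t\}$ and $-\delta(h_k)=\min\{-\delta(g_k),t\}$. Property (d) gives $\Pi(h_k)\le\Pi(g_k)\le\kappa\nu_k$.

This completes the induction. By (a), (11) and (8),
$$\langle y\alpha,\delta(f)\rangle_\circ-s(f)\le\Pi(f)\le\kappa\sum_kc_ka_k.$$
On the left, the terms $f(x_0)$ and $\langle\nabla f(x_0),x_0\rangle$ cancel in the sum over $y$. What remains is the stated inequality. ∎

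### B.2 Verifying the certificate

Let $R=\sqrt{\bar\theta^2+\tau^2}$. In the inner product associated with $\|\cdot\|_*$, the vectors $\boldsymbol\theta$ and $\boldsymbol\theta^\perp$ are orthogonal, and both have norm $R\ge\sqrt{p_1}\ge1/\sqrt2$. Their inner products with $(1,1)$ are $\bar\theta\ge0$ and $\tau$. In both cases of (4), it follows that $p_1\alpha_1+p_2\alpha_2=1$ and $0<\beta\le2$. We check (3) with $\kappa=\kappa^\star$.

Suppose $\tau\le\bar\theta$. Then $p_1\alpha_1\ge p_2\alpha_2$, $\alpha_1=1\le1/\bar\theta=2\varphi_1$, and $\|\alpha\|_*=1$. Moreover,
$$\|\alpha-\varphi\|_*^2=\|\varphi\|_*^2=\frac{R^2}{4\bar\theta^2}\le\frac12.$$

Suppose $\tau>\bar\theta$. Then $\theta_2<0$, so
$$\alpha_1/\beta=1+|\theta_2|\sqrt{p_2/p_1}\in[1,2],\qquad\alpha_2/\beta=\sqrt{p_1/p_2}-|\theta_2|\ge0.$$
Thus $\alpha\ge0$, $\alpha_1\le2\varphi_1$, and $p_1\alpha_1\ge\beta p_1\ge\beta\sqrt{p_1p_2}\ge p_2\alpha_2$. By orthogonality, $\|\varphi\|_*=\|\alpha-\varphi\|_*=\|\alpha\|_*/\sqrt2=\beta R=\kappa^\star$.

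### B.3 Proof of Proposition 1

Work on the event of Lemma 3, and rescale the output so that $\|f\|=1$.

**Step 1: the empirical spurious direction.** In Lemma 1, choose each $x_{e,y}$ uniformly among the examples of $S_e$ with label $y$, and take expectations. Jensen's inequality, Minkowski's inequality and (10) give, for every $x_0$,
$$\sum_i\pi_i\alpha_{e(i)}y_if(x_i)-\beta\langle\nabla f(x_0),v\rangle\le\kappa^\star\sum_kc_k\Big(\sum_i\pi_i\langle u_k,x_i-x_0\rangle^2\Big)^{1/2}\le\kappa^\star\Big(\frac{1+O(\rho)}{\sqrt N}+|x_0|_f\Big).$$
Let $\mathcal C=\{x:|x|_f\le\eta/(4\sqrt N)\}$, a convex set. Using (5), $\kappa^\star\le1$ and $\beta\le2$, we obtain
$$\langle\nabla f(x_0),v\rangle\ge\frac{\eta}{4\sqrt N}\qquad\text{for all }x_0\in\mathcal C.$$

**Step 2: the true spurious direction.** By (9) and Lemma 3, throughout $\mathcal C$ we have
$$\langle\nabla f,\mu_s\rangle\ge\big(\eta/4-O(\rho)\big)r_s^2\sqrt N,\qquad|\langle\nabla f,\mu_c\rangle|=O(\rho r_s^2\sqrt N).$$
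Let $\theta+\theta'\le-\eta$ and $z=2\mu_c+(\theta+\theta')\mu_s$. Since $\rho=c\eta^2$ with $c$ small,
$$\langle\nabla f,z\rangle\le\big(-\eta^2/4+O(\rho)\big)r_s^2\sqrt N<0\qquad\text{on }\mathcal C.\tag{12}$$

**Step 3: coupling the classes.** For fresh noise $n$, the variable $|n|_f$ is $1$-Lipschitz in $n$ and has mean at most $d^{-1/2}\le\eta/(16\sqrt N)$. Therefore
$$\mathbb P\Big(|n|_f>\frac{\eta}{8\sqrt N}\Big)\le\exp\Big(-\frac{\eta^2d}{512N}\Big)\le\epsilon.$$
Outside this event, both of the points
$$x^+=\mu_c+\theta\mu_s+n,\qquad x^-=-\mu_c-\theta'\mu_s+n\tag{13}$$
lie in $\mathcal C$, because $r_c+r_s\le2\rho/\sqrt N$. Their difference is $z$. Integrating (12) along the segment between them gives $f(x^+)<f(x^-)$, so either $f(x^+)<0$ or $f(x^-)>0$. Consequently,
$$\mathbb P_\theta(\text{error}\mid y=1)+\mathbb P_{\theta'}(\text{error}\mid y=-1)\ge1-\epsilon.$$
The same holds with $\theta$ and $\theta'$ exchanged. Averaging the two inequalities gives (2). ∎

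## Appendix C: The Achievable Margin

**Proposition 3.** *On the event of Lemma 2, every network has $\gamma(f)\le(1+O(\rho))/\sqrt N$. There is also a vector $w^\circ$ with $\langle w^\circ,x_i\rangle=y_i$ for all $i$, with $\|w^\circ\|\le(1+O(\rho))\sqrt N$, and with robust error at most $\epsilon$.*

*Proof.* We have $\sum_i\pi_i=1$ and $\sum_i\pi_iy_i=0$. By (9) and (10),
$$\min_iy_if(x_i)\le\sum_i\pi_iy_i\big(f(x_i)-f(0)\big)\le\sum_i\pi_i|x_i|_f\le\frac{1+O(\rho)}{\sqrt N}\|f\|.$$

Let $\hat\mu_c,\hat\mu_s$ be the unit signal directions, and let $X'=X(I-\hat\mu_c\hat\mu_c^\top-\hat\mu_s\hat\mu_s^\top)$. Both $X\hat\mu_c$ and $X\hat\mu_s$ are $O(\rho)$, so the singular values of $X'$ are $1+O(\rho)$. Let $w'$ be the least-norm solution of
$$X'w'=(y_i)_{i\le N}-\rho\sqrt N\,X\hat\mu_c,$$
and set $w^\circ=w'+\rho\sqrt N\hat\mu_c$. The vector $w'$ is orthogonal to both signals, so $Xw^\circ=(y_i)_{i\le N}$. The norm bound follows from the singular values of $X'$.

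For every $\theta$ we have $\langle w^\circ,\mu_c+\theta\mu_s\rangle/\|w^\circ\|\ge\rho r_c/2$. The error is therefore at most $\exp(-d\rho^2r_c^2/8)\le\epsilon$, by (7). ∎

## Appendix D: Analysis of Algorithm 1

We prove Proposition 2, working on the event of Lemma 2.

**The linear score is invariant.** Let $U_e=\langle w_e',w_1''-w_2''\rangle$. Its two factors are independent Gaussian vectors. Their means have norm $O(r_s)$, and their covariances are $O(1/(dN_2))$ times the identity. Hence
$$\mathbb EU_e=\theta_e(1-\theta_2)r_s^2,\qquad\operatorname{Var}U_e=O\Big(\frac{r_s^2}{dN_2}+\frac1{dN_2^2}\Big)=O\Big(\frac1{dN_2}\Big).$$
By Chebyshev's inequality and (7), with probability at least $0.999$ we have, for $e=1,2$,
$$U_e=\theta_e(1-\theta_2)r_s^2+O(\rho r_c^2),\quad\langle w_e,\mu_c\rangle=r_c^2+O(\rho r_c^2),\quad\langle w_e,\mu_s\rangle=\theta_er_s^2+O(\rho r_c^2).$$
In particular $U_1\ge\eta r_s^2/2$, and
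$$|\hat\theta-\theta_2|=\frac{|U_2-\theta_2U_1|}{U_1}=O\Big(\frac{\rho r_c^2}{\eta r_s^2}\Big)=O(\rho).\tag{14}$$
For every $\theta\in[-1,1]$ it follows that
$$\langle w,\mu_c+\theta\mu_s\rangle=(1-\hat\theta)r_c^2+\theta(\theta_2-\hat\theta)r_s^2+O(\rho r_c^2)\ge\big(\eta-O(\rho/\eta)\big)r_c^2\ge\frac{\eta r_c^2}2.$$
Lemma 2 gives $\|w_e\|=O(N_e^{-1/2})$, so $\|w\|=O(N_2^{-1/2})$. By (7), the robust error of $\langle w,\cdot\rangle$ is at most $\exp(-\Omega(\eta^2r_c^4dN_2))\le\epsilon/4$.

**Every $f_\zeta$ interpolates.** Put $z_i=\zeta\langle w,x_i\rangle$. By construction,
$$f_\zeta(x_i)=\max\{z_i,-1\}+y_i[1-y_iz_i]_+.$$
This is at least $1$ when $y_i=1$, and equals $-1$ when $y_i=-1$.

**The norm is small.** Split the target margin as $(1,1)=l+a$, where $l=[\tau-\bar\theta]_+\boldsymbol\theta^\perp/R^2$. If $\tau\le\bar\theta$, then $l=0$ and $a=(1,1)$. Otherwise, the expansion $(1,1)=(\bar\theta\boldsymbol\theta+\tau\boldsymbol\theta^\perp)/R^2$ gives $a=\bar\theta(\boldsymbol\theta+\boldsymbol\theta^\perp)/R^2$. In that case $\|l\|_*=(\tau-\bar\theta)/R$ and $\|a\|_*=\sqrt2\,\bar\theta/R$. In both cases,
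$$a\ge0,\qquad\|l\|_*+\sqrt2\|a\|_*=1/\kappa^\star.\tag{15}$$

The definition of $\boldsymbol\theta^\perp$ gives
$$\sum_il_{e(i)}y_ix_i=\zeta_0(w_2-\theta_2w_1),\qquad\text{where }\zeta_0=\frac{[\tau-\bar\theta]_+}{R^2}N\sqrt{p_1p_2}\le N.$$
Consider the feasible value $\zeta=\zeta_0+b\sqrt N/\|w\|$. By (14) and $\|w_1\|=O(N^{-1/2})$,
$$\zeta w=\sum_il_{e(i)}y_ix_i+O(\rho\sqrt N).$$
Lemma 2 then gives $\zeta\|w\|\le\sqrt N(\|l\|_*+O(\rho))$. It also shows that the vector $(\zeta y_i\langle w,x_i\rangle)_{i\le N}$ is within $O(\rho\sqrt N)$ of $(l_{e(i)})_{i\le N}$.

Since $a\ge0$ and $[\cdot]_+$ is $1$-Lipschitz, the right side of the system defining $u_\pm$ is within $O(\rho\sqrt N)$ of $(\mathbf 1\{y_i=\pm1\}a_{e(i)})_{i\le N}$. Lemma 2 now gives
$$\|u_\pm\|\le\sqrt N\big(\|a\|_*/\sqrt2+O(\rho)\big).$$
By (15) and the minimization in Stage 2, the output satisfies
$$\|f\|\le\sqrt N\big(1/\kappa^\star+O(\rho)\big)\le\frac{\sqrt N}{\kappa^\star-\eta}\le2\sqrt N.$$

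**The added units are off on test data.** The output has $\|u_\pm\|\le2\sqrt N$. In every environment, a test point therefore satisfies $\langle u_\pm,x\rangle\le4\rho+\langle u_\pm,n\rangle$. This exceeds $b=5\rho$ with probability at most $\exp(-\rho^2d/(8N))\le\epsilon/4$ for each sign. When both units are off, $f(x)=\max\{\zeta\langle w,x\rangle,-1\}$, which has the sign of $\langle w,x\rangle$. The robust error of $f$ is thus at most $3\epsilon/4$. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Parts 1 and 2 are Propositions 3 and 2. The hypothesis of part 3 implies (5), so Proposition 1 gives part 3.

Now normalize by $\prod_l\|W_l\|_F$. By (1), the upper bound in part 1 and the impossibility in part 3 remain valid. For the constructions, first replace $\langle w^\circ,x\rangle$ by $[\langle w^\circ,x\rangle+1]_+-1$. Both constructions then have one hidden layer. Rescale each hidden unit so that its incoming and outgoing weights have equal norm, which makes (1) an equality. To add layers, compose with $t\mapsto[t+1]_+-1$ using weights equal to one. This preserves signs, margins of at least one, and the product of norms. Unused units receive zero weights. ∎

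*Proof of Corollary 1.* Let $\bar t=\frac1N\sum_iy_if(x_i)>0$. Jensen's inequality, the AM–GM inequality and (1) give
$$J(f)\ge\ell(\bar t)+\lambda L\|f\|^{2/L}.$$
Consider the network that uses one unit per layer, has equal layer norms, and computes $\bar t\max\{\langle w^\circ,x\rangle,-1\}$. Its margins all equal $\bar t$ and its units are constant on each class, so its penalty is zero. Its objective is at most $\ell(\bar t)+\lambda L(\bar t\sqrt N/0.9)^{2/L}$.

If $\bar t\sqrt N\le0.85\|f\|$, then Bernoulli's inequality gives
$$J(f)-\inf J\ge\lambda L\big(1-(17/18)^{2/L}\big)\|f\|^{2/L}\ge\frac\lambda9\|f\|^{2/L},$$
contrary to the hypothesis. So $\bar t>0.85\|f\|/\sqrt N$. All margins are positive, so $\sum_i\pi_iy_if(x_i)\ge(1-O(\rho))\bar t$. Here $\alpha=(1,1)$ and $\kappa^\star+\eta<0.81$, so (5) holds and Proposition 1 applies. ∎

## Appendix F: Proof of Theorem 2

### F.1 Affine interpolation and a graph Laplacian

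We use Bernstein's inequality, Gaussian tails and a union bound. With probability at least $0.99$, the event of Lemma 2 holds and, for all $i,j$ and $\mu\in\{\mu_c,\mu_s\}$,
$$\langle n_i,n_j\rangle-\mathbf 1\{i=j\}=O\big(\sqrt{\log N/d}\big)=O(\rho/N),\qquad\langle n_i,\mu\rangle=O\big(r_s\sqrt{\log N/d}\big)=O(\rho r_s^2).$$
Work on this event. Every entry of $XX^\top-I$ is $O(\rho/N)$. By the Neumann series, the same is true of $H-I$, where $H=(XX^\top)^{-1}$. Define
$$\Gamma=H-\frac{H\mathbf 1\mathbf 1^\top H}{\mathbf 1^\top H\mathbf 1},\qquad\omega(x)=\Gamma Xx+\frac{H\mathbf 1}{\mathbf 1^\top H\mathbf 1}.$$
Then $\Gamma\mathbf 1=0$, $\sum_i\omega_i(x)=1$, and
$$\Gamma_{ij}=\mathbf 1\{i=j\}-1/N+O(\rho/N).\tag{16}$$
All off-diagonal entries of $\Gamma$ are negative. Therefore, for $z\in\mathbb R^N$,
$$(\Gamma z)_i=\sum_{j\ne i}|\Gamma_{ij}|(z_i-z_j),\qquad z^\top\Gamma z=\sum_{i<j}|\Gamma_{ij}|(z_i-z_j)^2.\tag{17}$$

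Among affine functions with values $z$ on the training points, the unique one whose slope has least norm is $x\mapsto\langle\omega(x),z\rangle$. Its slope is $X^\top\Gamma z$, with squared norm $z^\top\Gamma z$. By the Lagrange conditions, an affine function is of this form exactly when its slope is $X^\top\xi$ for some $\xi\perp\mathbf 1$, and then $\xi=\Gamma z$.

Let $\mathcal D=\{x:\omega(x)\ge0\}$, and let $t_i=f(x_i)$. We show that both kinds of network in Theorem 2 satisfy
$$f(x)=\langle\omega(x),t\rangle\qquad\text{for all }x\in\mathcal D.\tag{18}$$

### F.2 Stationary points of two-layer networks

Fix a hidden unit with input weights $u$, and let $z\in\mathbb R^N$ hold its preactivations on the training set. As a function of the preactivations, the term $\Phi$ in (6) is locally independent of $z_i$ whenever $z_i<0$.

For a locally Lipschitz function $F$ and a linear map $T$, the Clarke subdifferential satisfies $\partial(F\circ T)\subseteq T^\top\partial F$ [26, Thm. 2.3.10]. Stationarity in the unit's weights and bias therefore gives a vector $\xi$ with
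$$u=X^\top\xi,\qquad\xi\perp\mathbf 1,\qquad\xi_i=0\ \text{ whenever }z_i<0.$$
So $\xi=\Gamma z$, and the unit's preactivation at any point $x$ is $\langle\omega(x),z\rangle$.

If $\min_iz_i<0$, then $(\Gamma z)_i=0$ at a minimizing index. By (17), $z$ is constant, so $u=0$ and the unit is constant. Otherwise $z\ge0$, so the preactivation is nonnegative on $\mathcal D$ and the ReLU acts as the identity there. In either case the unit satisfies $h(x)=\sum_i\omega_i(x)h(x_i)$ on $\mathcal D$. Summing over units gives (18).

### F.3 Global minimizers at any depth

Write $f(x)=g(W_1x)$, where $g$ is $B$-Lipschitz with $B=\prod_{l\ge2}\|W_l\|_F$. We have $B>0$ because $f$ interpolates. Put $z_i=W_1x_i$.

A network that uses one unit per layer can compute $\max\{\langle\omega(x),t\rangle,\min_it_i\}$ with total squared weight $L(t^\top\Gamma t)^{1/L}$. It has the same training outputs as $f$. Optimality of $f$ and the AM–GM inequality give $B^2\|W_1\|_F^2\le t^\top\Gamma t$.

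On the other hand, (17) and the least-norm property applied to each row of $W_1$ give
$$t^\top\Gamma t=\sum_{i<j}|\Gamma_{ij}|(t_i-t_j)^2\le B^2\sum_{i<j}|\Gamma_{ij}|\,\|z_i-z_j\|^2\le B^2\|W_1\|_F^2.$$
Both inequalities must be equalities. The first yields $B\|z_i-z_j\|=|t_i-t_j|$ for all $i,j$. The second yields $W_1x=\sum_i\omega_i(x)z_i$ for all $x$.

Let $j$ minimize $t_j$. For $x\in\mathcal D$,
$$f(x)\le t_j+B\Big\|\sum_i\omega_i(x)(z_i-z_j)\Big\|\le t_j+\sum_i\omega_i(x)(t_i-t_j)=\langle\omega(x),t\rangle.$$
Using an index that maximizes $t_j$ gives the reverse inequality. This proves (18).

### F.4 Failure of invariance

For fresh noise $n$, with probability at least $1-\epsilon$,
$$\max_i|\langle x_i,n\rangle|=O\big(\sqrt{\log(N/\epsilon)/d}\big)=O(\rho/N).$$
For such $n$, let $x^\pm$ be the points in (13). All entries of $Xx^\pm$ are $O(\rho/N)$. By (16), $\omega_i(x^\pm)=(1+O(\rho))/N>0$, so both points lie in $\mathcal D$.

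Their difference $z=2\mu_c+(\theta+\theta')\mu_s$ satisfies
$$(Xz)_i=y_ir_s^2\big((\theta+\theta')\theta_{e(i)}+O(\rho)\big).$$
The labels are nearly balanced within each environment, so these entries have average $O(\rho r_s^2)$. Using (16), $\theta+\theta'\le-\eta$ and $\theta_{e(i)}\ge\eta$, we obtain
$$y_i(\Gamma Xz)_i\le r_s^2\big(-\eta^2+O(\rho)\big)<0\qquad\text{for every }i.$$
Interpolation means $y_it_i>0$ for every $i$, so (18) gives
$$f(x^+)-f(x^-)=\sum_it_i(\Gamma Xz)_i<0.$$
The coupling argument in Step 3 of Appendix B.3 now gives (2). ∎
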